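\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hv}{\hat v}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf Linear Equilibria Exist for Unbounded-Horizon LQG Games with Dependent Types and Positive Definite Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear quadratic Gaussian (LQG) game of Heydaribeni and Anastasopoulos, in which players act publicly and receive private noisy observations of a static hidden state. These authors characterized linear perfect Bayesian equilibria (PBE) by fixed-point equations, and left open their existence and their steady state behavior. We prove that a linear PBE with a summary of fixed dimension exists whenever the costs are positive definite in the joint action and the horizon is unbounded. This covers every discount factor, and every independent random horizon with unbounded support and finite mean. The dimensions, the nonsingular covariance matrices and the strength of the interaction are arbitrary. Under an additional generic rank condition on the stage game, the equilibrium actions converge almost surely to the complete information Nash equilibrium. With discounting they do so at the optimal mean square rate $1/t$. Our equilibria use public variables other than beliefs. They respond to private information only at sparse times, and not at all if the rank condition fails. We also show that a player's estimate and the public history determine her whole hierarchy of beliefs under arbitrary strategies, linear or not.
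\end{abstract}

\section{Introduction}

With one controller and convex costs, an LQG problem is solved by a Kalman filter and a Riccati recursion~\cite{KV}. With several controllers who know different things, an action also carries information. Linear strategies may then be suboptimal even for a common objective~\cite{Wit}, although they remain optimal under partially nested information~\cite{HC}.

When objectives differ, each agent also has a reason to mislead the others. The authors of~\cite{GNLB} treat LQG games in which common beliefs do not depend on the strategies, so that this motive is absent. Signaling equilibria with independent types are characterized in~\cite{VA}, following the general theory of structured PBE in~\cite{VSA,SA}. In a structured PBE, strategies depend on the history through a summary that does not grow with time.

The work closest to ours is that of Heydaribeni and Anastasopoulos~\cite{HA19}, where types are dependent because all players observe one hidden state $V$ in independent noise. They show that under linear strategies a player's estimate of the others' estimates is a public affine function of her own. From this they obtain a backward/forward description of linear PBE over a finite horizon. The extended version~\cite{HA20} treats general models, with the entire private posterior as the summary. In both papers the strategies must solve fixed-point equations. The conclusion of~\cite{HA19} asks for conditions on the primitives that guarantee a solution, and for conditions that give steady state equilibria.

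The existence results known to us concern other models. They include finite horizon games with independent types and compact spaces~\cite{Vasal}, and particular continuous time games with noisily observed actions~\cite{BCT,CK}. Recent work represents equilibria of continuous time LQG games as fixed points in impulse responses~\cite{Bab}, and develops forward/backward recursions for zero-sum games~\cite{GSS}.

In this paper we prove existence, and convergence to a steady state, for the game of~\cite{HA19} when no period is known to be the last. Our main result is Theorem~\ref{th:main}. It requires a concavity condition (Assumption~\ref{as:1}), which holds whenever each reward is strictly concave in the joint action. Under this condition a linear structured PBE exists for every discount factor, with no genericity or weak coupling hypothesis. Suppose also that the stage game with known $V$ has a unique Nash equilibrium, in which each player's gain has full rank (Assumption~\ref{as:2}). Then the PBE can be chosen so that play converges to that Nash equilibrium. Actions may have lower dimension than the state, so that private information is never fully revealed. Our second contribution, Theorem~\ref{th:collapse}, removes linearity of the strategies from the collapse of the hierarchy of estimates in~\cite[Theorem~1]{HA19}. It holds for finite horizons as well.

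The difficulty can be seen in the scalar case. If a player's action has slope $k$ in her observation, the others divide by $k$ to read it. Her first order condition then contains both $k$ and $1/k$, and it may have no real root. This obstacle disappears if the players act rarely and care little about the next time they act. We therefore make the given game simulate a game of that kind exactly. The players keep a public \emph{status quo} action and revise it at widely spaced times. Between revisions, any departure from the status quo has to be paid back later. The weighted sum of the actions is then unchanged, so the gain from departing does not depend on $V$. A scalar public \emph{alarm} makes failure to pay back infinitely costly. Both variables evolve linearly, on and off the equilibrium path.

Several ingredients have precedents. Lowering the effective discount factor inside an equilibrium is an idea of Ellison~\cite{Ell}. Budgets that link decisions are used in mechanism design~\cite{JS,Fra}, where a designer enforces them. It is known that conditioning on payoff-irrelevant history creates new equilibria, even with linear or continuous reactions~\cite{Bas,Sam}. Our status quo recursion is a time-varying version of the familiar lossless (all-pass) filter. A collapse of higher order expectations appeared earlier in the market model of~\cite{HW}.

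Sections~\ref{sec:model} and~\ref{sec:concept} give the model and the solution concept. Section~\ref{sec:spbe} contains the results and their proofs. Section~\ref{sec:alg} collects the construction into an algorithm, and Section~\ref{sec:end} states what remains open.

\subsection{Notation}
We mostly follow~\cite{HA19}. Random vectors are upper case, realizations are lower case, and matrices are bold. Superscripts name players, and $-i$ means everyone but $i$. Dropping the superscript stacks all players. A prime denotes transposition and a semicolon denotes vertical concatenation. The Euclidean norm is $|\cdot|$, and $\|X\|=(\E|X|^2)^{1/2}$. The letter $C$ stands for constants that depend only on the rewards and the covariance matrices.

\section{Model}\label{sec:model}

The set of players is $\cN=\{1,\dots,N\}$ with $N\ge2$. The state $V\sim N(0,\mat\Sigma)$ lies in $\R^{N_v}$. At time $t=1,2,\dots$ player $i$ privately observes
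\[
X^i_t=V+W^i_t,\qquad W^i_t\sim N(0,\mat Q^i).
\]
The state and all the noises are independent, and $\mat\Sigma,\mat Q^i\succ0$. She then takes a public action $a^i_t\in\R^{N_a}$, knowing $h^i_t=(x^i_{1:t},a_{1:t-1})$. A strategy $\gamma^i$ assigns measurably a distribution over actions to each $h^i_t$. The reward $R^i(v,a_t)$ is a quadratic form in $[v;a_t]$ and is not observed during play. Player $i$ maximizes
\begin{equation}\label{eq:obj}
\E\sum_{t\ge1}d_tR^i(V,A_t),\qquad 1=d_1\ge d_2\ge\dots>0,\qquad \bar T:=\sum_{t\ge1}d_t<\infty .
\end{equation}
This is the total reward of~\cite{HA19} with an independent random horizon $T$, where $d_t=\mathbb P(T\ge t)$ and $\bar T=\E T$. Discounting is the case $d_t=\delta^{t-1}$ with $0<\delta<1$. We write $\bar d_t=\sum_{l\ge t}d_l$.

Put $n=NN_a$, and let $\mat I_i$ be the $n\times N_a$ matrix that embeds player $i$'s action into the joint action. Let $-2\mat D^i$ be the Hessian of $R^i$ in the joint action.

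\begin{assumption}\label{as:1}
For every $i\in\cN$: (i) $R^i(v,\cdot)$ is bounded above for each $v$; (ii) $\mat I_i'\mat D^i\mat I_i\succ0$; (iii) $\operatorname{rank}\mat D^i>N_a$.
\end{assumption}

All three parts hold if $\mat D^i\succ0$. Part (iii) says that player $i$ cannot neutralize every change in the others' actions. By (i), $\mat D^i\succeq0$ and there is a matrix $\mat C^i$ such that, up to a function of $v$ alone,
\[
-R^i(v,a)=|a-\mat C^iv|_i^2,\qquad |x|_i^2:=x'\mat D^ix .
\]
We call this quantity the loss of player $i$. It is nonnegative, so \eqref{eq:obj} is well defined in $[-\infty,\infty)$ for all strategies.

Let $\mat G$ be the $n\times n$ matrix whose $i$th block row is $\mat I_i'\mat D^i$. If $\mat G$ is invertible, the stage game with known state $v$ has the unique Nash equilibrium $a=\mat Mv$. Here $\mat M=[\mat M^1;\dots;\mat M^N]$ is determined by
\begin{equation}\label{eq:nash}
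\mat I_i'\mat D^i(\mat M-\mat C^i)=\mat 0,\qquad i\in\cN .
\end{equation}

\begin{assumption}\label{as:2}
$\mat G$ is invertible and each $\mat M^i$ has rank $\min(N_a,N_v)$.
\end{assumption}

Among rewards with $\mat D^i\succ0$, this excludes only the zero set of a nonzero polynomial.

\section{Solution Concept}\label{sec:concept}

As in~\cite{HA19,HA20}, a PBE is a strategy profile $\gamma$ together with beliefs $\mu$ about $(V,X^{-i}_{1:t})$ at every history $h^i_t$. Starting from any history, on or off the equilibrium path, beliefs are updated by Bayes' rule whenever it applies. In addition, for all $i$, $\tau$, $h^i_\tau$ and $\tilde\gamma^i$,
\begin{equation}\label{eq:sr}
\E^{\gamma}_\mu\Big[\sum_{t\ge\tau}d_t|A_t-\mat C^iV|_i^2\,\Big|\,h^i_\tau\Big]\le
\E^{\tilde\gamma^i,\gamma^{-i}}_\mu\Big[\sum_{t\ge\tau}d_t|A_t-\mat C^iV|_i^2\,\Big|\,h^i_\tau\Big].
\end{equation}
The deviation $\tilde\gamma^i$ may be nonlinear and randomized, and it need not satisfy any growth condition. In our equilibria the left side of \eqref{eq:sr} is finite at every history.

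\section{Structured PBE}\label{sec:spbe}

Let $\hv^i_t=\E[V|h^i_t]$. We call a PBE \emph{linear structured} if
\begin{equation}\label{eq:lin}
a^i_t=\mat L^i_t\hv^i_t+m^i_t
\end{equation}
at every history, where $\mat L^i_t$ is deterministic and $m^i_t$ is linear in a public summary. The summary must be a vector of fixed dimension, updated linearly from the observed actions. All coefficients may depend on time.

We first study beliefs, then solve an auxiliary game, and finally embed that game in the original one.

\subsection{State Evolution}

Write $\bar x^i_t$ for the average of $x^i_1,\dots,x^i_t$. The next theorem shows that the estimate $\hv^i_t$ is a sufficient private summary of beliefs, whatever the players do.

\begin{theorem}\label{th:collapse}
Let the strategy profile be arbitrary, and let $V$ have any prior $\nu^0$ that is not concentrated on an affine hyperplane. For every $i$ and $t$, almost surely:
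\begin{enumerate}
\item[(a)] given $a_{1:t-1}$, the estimate $\hv^i_t$ is a smooth one-to-one function of $\bar x^i_t$;
\item[(b)] the law of $(V,\hat V^{-i}_t)$ given $h^i_t$ depends only on $(\hv^i_t,a_{1:t-1})$, and so do player $i$'s time $t$ beliefs of every order about $V$.
\end{enumerate}
\end{theorem}

With a Gaussian prior and affine strategies all variables are jointly Gaussian. Part (b) then makes $\E[\hat V^{-i}_t|h^i_t]$ affine in $(\hv^i_t,a_{1:t-1})$, which is the collapse found in~\cite{HA19}. The product form in the proof is that of~\cite[Lemma~1]{HA20}. The passage from the whole posterior to its mean uses a standard property of exponential families.

\begin{proof}
Let $\mathbb P_0$ be the law of play when the strategies are unchanged but $X^j_l=W^j_l$ for all $j$ and $l$. The true law of $(V,X_{1:t},A_{1:t-1})$ has density $\prod_j\ell^j(V,\bar X^j_t)$ with respect to $\mathbb P_0$, where
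\[
\ell^j(v,y)=\exp\{t\,v'(\mat Q^j)^{-1}(y-v/2)\}.
\]
Under $\mathbb P_0$ the state is independent of observations and actions. Represent randomization by private seeds. Observations and seeds are then independent across players, and each action is a function of earlier actions and of one player's variables. Conditioning successively on $A_1,\dots,A_{t-1}$ therefore preserves this independence. Let $\nu^j$ be the $\mathbb P_0$-law of $\bar X^j_t$ given $a_{1:t-1}$. By Bayes' formula, the law of $(V,\bar X^{-i}_t)$ given $h^i_t$ is proportional to
\begin{equation}\label{eq:post}
\ell^i(v,\bar x^i_t)\,\nu^0(dv)\prod_{j\ne i}\ell^j(v,y^j)\,\nu^j(dy^j).
\end{equation}
Put $\bar\nu(dv)=\nu^0(dv)\prod_{j\ne i}\int\ell^j(v,y)\nu^j(dy)$. Its mass has $\mathbb P_0$-expectation one, so it is almost surely finite. It has a positive density with respect to $\nu^0$. Since $\ell^i$ has Gaussian decay in $v$, the function $y\mapsto\log\int\ell^i(v,y)\bar\nu(dv)$ is smooth. Its gradient is $t$ times the posterior mean at $\bar x^i_t=y$. Its Hessian is $t^2$ times the posterior covariance, which is positive definite by the hypothesis on $\nu^0$. The gradient is thus one-to-one, which proves (a).

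Applying (a) to every player in \eqref{eq:post} gives the first claim of (b). If every player $j$'s beliefs up to order $k$ are functions of $(\hv^j_t,a_{1:t-1})$, that claim shows the same for order $k+1$.
\end{proof}

We return to the Gaussian prior and define the \emph{sampled game}. It is given by times $t_1<t_2<\cdots$, called \emph{rounds}, and weights $\lambda_k>0$. Observations arrive as before, but players act only at the rounds. The joint action at round $k$ is $u_k$, and player $i$'s total loss is $\sum_k\lambda_k|u_k-\mat C^iv|_i^2$. Put
\[
y^i_k=\bar x^i_{t_k},\qquad \theta_k=t_k/t_{k+1},\qquad \eta_k=\lambda_{k+1}/\lambda_k .
\]
Under Assumption~\ref{as:2}, fix $\min(N_a,N_v)\times N_a$ matrices $\mat P^j$ such that $\mat P^j\mat M^j$ has full row rank. We look for strategies
\begin{equation}\label{eq:u}
u^j_k=\mat K^j_ky^j_k+\mat H^j_ks_k,\qquad \mat F^j_k:=\mat P^j\mat K^j_k\ \text{ of full row rank},
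\end{equation}
where $s_k$ stacks public vectors $f^j_k,g^j_k\in\R^{N_v}$, $j\in\cN$. Any action $u^j_k$, prescribed or not, is read as the \emph{report}
\[
r^j_k=\mat P^j(u^j_k-\mat H^j_ks_k).
\]
The vectors $f^j_k,g^j_k$ and matrices $\mat E^j_k,\mat S^j_k,\mat J^j_k$ start from $f^j_1=g^j_1=0$ and $(\mat E^j_1,\mat S^j_1,\mat J^j_1)=(\mat I,\mat Q^j,\mat 0)$. Omitting $j$ and $k$, and writing $\mat\Omega=\mat F'(\mat F\mat S\mat F')^{-1}$, their next values are
\begin{gather}
\mat E_+=(1-\theta)\mat I+\theta(\mat I-\mat S\mat\Omega\mat F)\mat E,\qquad
\mat S_+=(1-\theta)\mat Q+\theta(\mat I-\mat S\mat\Omega\mat F)\mat S,\notag\\
\mat J_+=\theta(\mat J+\mat E'\mat\Omega\mat F\mat E),\label{eq:mat}\\
f_+=\theta\big(f+\mat S\mat\Omega(r-\mat Ff)\big),\qquad
g_+=\theta\big(g+\mat E'\mat\Omega(r-\mat Ff)\big).\label{eq:vec}
\end{gather}

At every history, the belief $\mu$ of player $i$ is the prior conditioned on her own observations and on $\mat F^j_kY^j_k=r^j_k$ for all $j\ne i$ and all past rounds $k$. Each of these variables contains fresh noise of full rank, so the Gaussian conditional law is defined for all their values. By the rank condition in \eqref{eq:u}, $\mat F^j_k$ and $\mat K^j_k$ have the same kernel. Hence a player who follows \eqref{eq:u} reports $\mat F^j_ky^j_k$ and reveals nothing else, whatever happened before. So $\mu$ obeys Bayes' rule from every history, and what player $i$ learns does not depend on her own actions.

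\begin{lemma}\label{lem:filter}
Under player $i$'s belief at round $k$, the vector $(V,Y^{-i}_k,Y^i_{k+1})$ is Gaussian. Its covariance is deterministic and bounded in $k$. Its mean is given by
\begin{equation}\label{eq:vhat}
\hv^i_{t_k}=\Big(t_k^{-1}\mat\Sigma^{-1}+(\mat Q^i)^{-1}+\sum_{j\ne i}\mat J^j_k\Big)^{-1}\Big((\mat Q^i)^{-1}y^i_k+\sum_{j\ne i}g^j_k\Big)
\end{equation}
for $V$, by $\mat E^j_k\hv^i_{t_k}+f^j_k$ for $Y^j_k$, and by $\theta_ky^i_k+(1-\theta_k)\hv^i_{t_k}$ for $Y^i_{k+1}$.
\end{lemma}

\begin{proof}
We claim that, given $V=v$ and $r^j_{1:k-1}$, the law of $Y^j_k$ is $N(\mat E^j_kv+f^j_k,\mat S^j_k/t_k)$. We also claim that the likelihood of $r^j_{1:k-1}$ is proportional in $v$ to $\exp\{t_k(v'g^j_k-v'\mat J^j_kv/2)\}$. Both claims hold for $k=1$.

If they hold for $k$, the next report has conditional law $N(\mat F(\mat Ev+f),\mat F\mat S\mat F'/t_k)$. Multiplying likelihoods gives $\mat J_+$ and $g_+$. Conditioning $Y^j_k$ on the report is a Kalman update with gain $\mat S\mat\Omega$. Moreover, $Y^j_{k+1}-\theta_kY^j_k-(1-\theta_k)V$ is independent centered noise with covariance $(1-\theta_k)\mat Q^j/t_{k+1}$. This gives $\mat E_+$, $f_+$ and $\mat S_+$, and completes the induction.

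Different players' observations are independent given $V$, so the stated means follow. The conditional covariance is dominated by the unconditional one, which is bounded.
\end{proof}

\subsection{The Sampled Game from Player $i$'s Perspective}

In \eqref{eq:mat} the past enters with the factor $\theta_k$. In a player's decision problem the future enters with the factor $\eta_k$. When both are small, the forward and backward recursions together form a contraction.

\begin{theorem}\label{th:sampled}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is $\epsilon\in(0,1/2]$, depending only on the rewards and the covariance matrices, with the following property. If $1/t_1\le\epsilon$ and $\theta_k,\eta_k\le\epsilon$ for all $k$, then the sampled game has a PBE of the form \eqref{eq:u} with beliefs $\mu$. Its expected losses are finite at every history, and on the equilibrium path
\begin{equation}\label{eq:err}
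\|U_k-\mat MV\|\le C(t_k^{-1/2}+\eta_k).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: one round.} The data of a round are $\chi=(\omega,\mat\Pi,\theta,\sigma)$. Here $\omega=(\mat E^j,\mat S^j,\mat J^j)_{j\in\cN}$ with $\mat S^j,\mat J^j$ symmetric, and $\sigma$ stands for $1/t_k$. The list $\mat\Pi=(\mat\Pi^i)_{i\in\cN}$ consists of symmetric matrices acting on $\xi^i=[y^i;s]$. Given $\chi$ and candidate gains $(\mat K,\mat H)$, define
\begin{equation}\label{eq:Phi}
\Phi^i(u^i,\xi^i)=|\bar u-\mat C^i\hv^i|_i^2+\bar\xi'\mat\Pi^i\bar\xi .
\end{equation}
In this formula $\hv^i$ is given by \eqref{eq:vhat}, and
\[
\bar u^i=u^i,\qquad \bar u^j=\mat K^j(\mat E^j\hv^i+f^j)+\mat H^js\quad(j\ne i),\qquad
\bar\xi=[\theta y^i+(1-\theta)\hv^i;\,\bar s],
\]
where $\bar s$ is the update \eqref{eq:vec} of $s$ after the joint action $\bar u$. Thus $\Phi^i$ is a quadratic form in $(u^i,\xi^i)$. We require
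\begin{equation}\label{eq:foc}
(\nabla_{u^i}\Phi^i)(\mat K^iy^i+\mat H^is,\ \xi^i)=0\qquad\text{for all }\xi^i\text{ and all }i .
\end{equation}
Equating the coefficients of $y^i$ and $s$ to zero gives a square system of equations in $(\mat K,\mat H)$.

Let $\omega^0=(\mat I,\mat Q^j,\mat0)_{j\in\cN}$ and $\chi^0=(\omega^0,\mat0,0,0)$. The system is smooth for $\chi$ near $\chi^0$ and $\mat K$ near $\mat M$, since $\mat P^j\mat M^j$ has full row rank. At $\chi^0$ we have $\hv^i=y^i+\mat Q^i\sum_{j\ne i}g^j$. By \eqref{eq:nash}, the system there reads
\[
\mat G(\mat K-\mat M)=\mat0,\qquad \mat G\mat H+\mat\Theta(\mat K)=\mat0,
\]
with $\mat\Theta$ affine. It has a solution with $\mat K=\mat M$. Its Jacobian is block triangular, and is invertible because $\mat G$ is. The implicit function theorem gives a smooth solution $(\mat K,\mat H)(\chi)$ on a closed ball $\mathcal B$ around $\chi^0$, in the maximum norm over the four components. Choose its radius $\varrho$ so small that on $\mathcal B$ each $\mat F^j$ has full row rank and each $\Phi^i$ is strictly convex in $u^i$. The latter is possible by Assumption~\ref{as:1}(ii).

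Along this solution, write $\min_{u^i}\Phi^i=\xi^{i\prime}\mat\Xi^i(\chi)\xi^i$ with $\mat\Xi^i$ symmetric, and write \eqref{eq:mat} as $\omega_+=\omega^0+\theta\Psi(\chi)$. On $\mathcal B$ the maps $\mat\Xi$ and $\Psi$ are bounded by a constant $C_0$ and are $C_0$-Lipschitz.

\emph{Step 2: all rounds.} Put $\chi_k=(\omega_k,\mat\Pi_k,\theta_k,1/t_k)$ and consider
\begin{equation}\label{eq:fb}
\omega_1=\omega^0,\qquad \omega_{k+1}=\omega^0+\theta_k\Psi(\chi_k),\qquad \mat\Pi_k=\eta_k\mat\Xi(\chi_{k+1}).
\end{equation}
Take $\epsilon\le\varrho$ with $C_0\epsilon\le\min(\varrho,1/2)$. The sequences $(\omega_k,\mat\Pi_k)_{k\ge1}$ with all $\chi_k\in\mathcal B$ form a complete space under the supremum distance. The right sides of \eqref{eq:fb} map this space into itself with Lipschitz constant at most $1/2$. So there is a fixed point, and we set $(\mat K_k,\mat H_k)=(\mat K,\mat H)(\chi_k)$. These gains are bounded by a constant $C$.

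\emph{Step 3: best response.} Fix a history of player $i$, and let the others follow \eqref{eq:u} from then on. Put $\mathcal J_k=\lambda_k\xi_k^{i\prime}\mat\Xi^i(\chi_k)\xi^i_k$. By Lemma~\ref{lem:filter} and \eqref{eq:fb},
\begin{equation}\label{eq:bell}
\E\big[\lambda_k|U_k-\mat C^iV|_i^2+\mathcal J_{k+1}\,\big|\,h^i_{t_k},u^i_k\big]
=\lambda_k\big(\Phi^i(u^i_k,\xi^i_k)+c_k\big)\ge\mathcal J_k+\lambda_kc_k .
\end{equation}
The numbers $c_k$ come from the conditional covariances. They are bounded and do not depend on her strategy. Equality holds in \eqref{eq:bell} if she follows \eqref{eq:u}.

To sum \eqref{eq:bell} we need $\E\mathcal J_k\to0$. We have $|u^{-i}_k|\le C(|y_k|+|s_k|)$, and Assumption~\ref{as:1}(ii) gives $|u^i_k|\le C(|u_k|_i+|u_k^{-i}|)$. By \eqref{eq:vec}, $|s_{k+1}|\le C\theta_k(|s_k|+|u_k|)$. After decreasing $\epsilon$, we get
\begin{equation}\label{eq:stable}
|s_{k+1}|^2\le\tfrac12\big(|s_k|^2+|y_k|^2+|u_k|_i^2\big),
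\end{equation}
and the same bound without the last term if player $i$ follows \eqref{eq:u}. Under her belief $Y_k$ is bounded in $L^2$. Also $\lambda_{k+1}\le\lambda_k/2$.

If she follows \eqref{eq:u}, then $s_k$ is bounded in $L^2$, so her expected loss is finite. Under any strategy with finite expected loss, \eqref{eq:stable} gives $\sum_k\lambda_k\E|s_k|^2<\infty$, and hence $\E\mathcal J_k\to0$. Summing \eqref{eq:bell} from the next round $k$ shows that her expected loss is at least $\E\mathcal J_k+\sum_{l\ge k}\lambda_lc_l$. This bound does not depend on her continuation strategy, and \eqref{eq:u} attains it.

\emph{Step 4: distance from Nash play.} On the equilibrium path $\|\xi^i_k\|\le C$, and $\mat\Pi_k$ has norm at most $C_0\eta_k$. Hence \eqref{eq:Phi} and \eqref{eq:foc} give
\[
\big\|\E[\mat I_i'\mat D^i(U_k-\mat C^iV)\,|\,H^i_{t_k}]\big\|\le C\eta_k .
\]
The vector $Y^i_k$ is known to player $i$ and lies within $Ct_k^{-1/2}$ of $V$ and of every $Y^j_k$ in $L^2$. Removing the conditional expectation therefore costs at most $Ct_k^{-1/2}$. By \eqref{eq:nash}, the resulting vectors stack to $\mat G(U_k-\mat MV)$. Since $\mat G$ is invertible, \eqref{eq:err} follows.
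\end{proof}

\subsection{Embedding the Sampled Game}

Only Assumption~\ref{as:1} is used in this subsection. Let the rounds $t_k$ be multiples of $n+3$. We also allow the case of no rounds. All other times are called \emph{passive}. Suppose that numbers $0<b_t\le\bar d_t$ and $\lambda_k>0$ satisfy
\begin{equation}\label{eq:mass}
b_t=d_t+b_{t+1}\quad(t\text{ passive}),\qquad b_t+\lambda_k=d_t+b_{t+1}\quad(t=t_k).
\end{equation}

\emph{The status quo} $p_t\in\R^n$ starts at $p_1=0$. At a passive time we define
\begin{equation}\label{eq:ppass}
p_{t+1}=p_t-\frac{d_t}{b_{t+1}}(a_t-p_t),\qquad z_t=\sqrt{\frac{d_tb_t}{b_{t+1}}}\,(a_t-p_t).
\end{equation}
At $t=t_k$, abbreviate $(b_t,b_{t+1},d_t,\lambda_k)$ to $(b,b_+,d,\lambda)$ and put
\begin{equation}\label{eq:ar}
\alpha_k=\frac{\sqrt{b\lambda b_+/d}-b}{b+\lambda},\qquad \rho_k=\frac{\sqrt{b\lambda d/b_+}+b}{b+\lambda}.
\end{equation}
Since $1+\alpha_k>0$, we can define $u_k$, $p_{t+1}$ and $z_t$ from $p_t$ and $a_t$ by
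\begin{equation}\label{eq:pround}
a_t=u_k+\alpha_k(u_k-p_t),\qquad p_{t+1}=u_k-\rho_k(u_k-p_t),\qquad z_t=\sqrt{\lambda_k}\,u_k .
\end{equation}
The coefficients are scalars, so choosing $a^i_t$ is the same as choosing $u^i_k$. For every $x\in\R^n$ and every $i$,
\begin{equation}\label{eq:lossless}
d_t|a_t-x|_i^2+b_{t+1}|p_{t+1}-x|_i^2=b_t|p_t-x|_i^2+
\begin{cases}|z_t|_i^2,&t\text{ passive},\\ \lambda_k|u_k-x|_i^2,&t=t_k.\end{cases}
\end{equation}
At a passive time this follows by expanding around $p_t$, where the cross terms cancel. At a round it follows by expanding around $u_k$, because \eqref{eq:mass} and \eqref{eq:ar} give $d\alpha_k-b_+\rho_k=-b$ and $d\alpha_k^2+b_+\rho_k^2=b$.

With $x=\mat C^iv$, identity \eqref{eq:lossless} turns the original loss into the sampled loss plus terms $|z_t|_i^2$ that do not involve $v$. It remains to stop a player from letting $b_t|p_t|_i^2$ grow forever.

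\emph{The alarm} $q_t\in\R$ serves this purpose. By Assumption~\ref{as:1}(iii), $\mathcal K^i=\operatorname{range}\mat I_i+\ker\mat D^i$ is a proper subspace of $\R^n$. Finitely many proper subspaces do not cover $\R^n$, so there is a basis $\phi_1,\dots,\phi_n$ with no member in any $\mathcal K^i$. Put $\phi_{n+1}=\phi_1$ and $\phi_{n+2}=\phi_{n+3}=0$, and extend $\phi_t$ with period $n+3$. In particular $\phi_t=0$ at the rounds. The numbers
\[
\pi^i_t=\sum_{l\ge0}4^{-l}|\phi_{t+l}|_i^2
\]
are positive and periodic, and satisfy $\pi^i_t=|\phi_t|_i^2+\pi^i_{t+1}/4$. Define $e_t=z_t-\phi_tq_t$ at passive times and $e_t=0$ at rounds, and set
\begin{equation}\label{eq:q}
q_1=0,\qquad q_{t+1}=\frac{q_t}2-2\sum_{j\in\cN}\frac{\phi_t'\mat D^j\mat I_je^j_t}{\pi^j_{t+1}} .
\end{equation}
Player $j$ \emph{complies} at a passive time if $e^j_t=0$, that is, if
\begin{equation}\label{eq:comply}
a^j_t=p^j_t+\sqrt{\frac{b_{t+1}}{d_tb_t}}\;\phi^j_tq_t .
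\end{equation}
The next theorem holds path by path and involves no beliefs.

\begin{theorem}\label{th:identity}
Let Assumption~\ref{as:1} hold. Fix $i$, $v$, a time $\tau$ and arbitrary $p_\tau,q_\tau$. Let $(a_t)_{t\ge\tau}$ be any sequence of actions in which every player $j\ne i$ complies at all passive times. Then, in $[0,\infty]$,
\begin{equation}\label{eq:identity}
\sum_{t\ge\tau}d_t|a_t-\mat C^iv|_i^2=\mathcal W_\tau+\sum_{t\ge\tau}\Delta_t+\sum_{k:\,t_k\ge\tau}\lambda_k|u_k-\mat C^iv|_i^2,
\end{equation}
where $\mathcal W_t=b_t|p_t-\mat C^iv|_i^2+\pi^i_tq_t^2$ and $\Delta_t=|e_t|_i^2+4(\phi_t'\mat D^ie_t)^2/\pi^i_{t+1}$.
\end{theorem}

\begin{proof}
\emph{Step 1: finite sums.} We have $e_t=\mat I_ie^i_t$, so $q_{t+1}=q_t/2-2\phi_t'\mat D^ie_t/\pi^i_{t+1}$. At a passive time $z_t=\phi_tq_t+e_t$, and expanding the squares gives
\[
|z_t|_i^2+\pi^i_{t+1}q_{t+1}^2=\pi^i_tq_t^2+\Delta_t .
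\]
At a round $\pi^i_{t+1}q_{t+1}^2=\pi^i_tq_t^2$ and $\Delta_t=0$. Combining this with \eqref{eq:lossless}, we obtain \eqref{eq:identity} with all sums restricted to times before $m$ and with $\mathcal W_m\ge0$ added on the left. This settles the case in which the left side of \eqref{eq:identity} is infinite. Otherwise $\sum_td_t|a_t|_i^2<\infty$, and it suffices to show $\liminf_m\mathcal W_m=0$.

\emph{Step 2: the unstable part.} We regard $a_t,p_t,z_t$ as elements of the Euclidean space $\R^n/\ker\mat D^i$ with norm $|\cdot|_i$. This is legitimate because \eqref{eq:ppass} and \eqref{eq:pround} express $(p_{t+1},z_t)$ linearly in $(p_t,a_t)$ with scalar coefficients. Every solution of that recursion satisfies \eqref{eq:lossless} with $x=0$:
\begin{equation}\label{eq:energy}
d_t|a_t|_i^2+b_{t+1}|p_{t+1}|_i^2=b_t|p_t|_i^2+|z_t|_i^2 .
\end{equation}
Taking $a_t=0$ shows that the coefficient of $p_t$ in $p_{t+1}$ is nonzero. So the recursion can be run backward.

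Run it backward from the value $0$ at time $m$, using the given actions. By \eqref{eq:energy}, the resulting values at time $\tau$ are bounded in $m$. Passing to a convergent subsequence gives a solution $(p^0_t,z^0_t)_{t\ge\tau}$, driven by the same actions, with
\begin{equation}\label{eq:p0}
b_t|p^0_t|_i^2+\sum_{l\ge t}|z^0_l|_i^2\le\sum_{l\ge t}d_l|a_l|_i^2\qquad\text{for all }t\ge\tau .
\end{equation}
Let $c=p_\tau-p^0_\tau$. The difference of the two solutions is driven by zero actions. Hence $p_t-p^0_t=\psi_tc$ for scalars $\psi_t$ that do not depend on $c$, and $b_t\psi_t^2\ge b_\tau$ by \eqref{eq:energy}. At passive times \eqref{eq:ppass} gives
\[
z_t=z^0_t-\kappa_tc,\qquad \kappa_t^2=\frac{d_tb_t\psi_t^2}{b_{t+1}}\ge b_\tau\frac{d_t}{\bar d_t}.
\]
Because $d_t$ is nonincreasing, for every $t$ we have
\[
\sum_{l\ge0}\frac{d_{t+l(n+3)}}{\bar d_{t+l(n+3)}}\ge\frac1{\bar d_t}\sum_{l\ge0}d_{t+l(n+3)}\ge\frac1{n+3}.
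\]
A series whose tails stay away from zero diverges. So $\sum\kappa_t^2=\infty$ on each of the residue classes $1,\dots,n+2$ modulo $n+3$, all of which are passive. Since $z^0$ is square summable, we have shown:
\begin{itemize}
\item[$(*)$] If a linear map $\mat O$ vanishes on $\ker\mat D^i$, and $\mat Oz_t$ is square summable on one of these classes, then $\mat Oc=0$.
\end{itemize}

\emph{Step 3: the unstable part vanishes.} Let $\mat O$ be the orthogonal projection of $\R^n$ onto $(\mathcal K^i)^\perp$. Since $e_t\in\mathcal K^i$, we have $\mat Oz_t=q_t\mat O\phi_t$ at passive times. This is zero on class $n+2$, so $\mat Oc=0$ by $(*)$. Thus $q_t\mat O\phi_t=\mat Oz^0_t$ is square summable over all passive times. On classes $1,\dots,n+1$ we have $\mat O\phi_t\ne0$, so $q_t$ is square summable there.

For $t$ in a class $l\in\{1,\dots,n\}$, equation \eqref{eq:q} gives
\[
\phi_l'\mat D^iz_t=|\phi_l|_i^2\,q_t+\tfrac12\pi^i_{t+1}\,(q_t/2-q_{t+1}).
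\]
The right side is square summable on that class, so $\phi_l'\mat D^ic=0$ by $(*)$. The $\phi_l$ form a basis, and therefore $|c|_i=0$. By \eqref{eq:p0}, $b_t|p_t|_i^2\to0$. Since also $b_t\to0$, we get $\mathcal W_m\to0$ along class $1$.
\end{proof}

\subsection{Existence and Steady State}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold, and let $(d_t)$ be any weights as in \eqref{eq:obj}.
\begin{enumerate}
\item[(a)] The game has a linear structured PBE whose public summary has dimension at most $2NN_v+NN_a+1$.
\item[(b)] If Assumption~\ref{as:2} also holds, this PBE can be chosen so that $A_t\to\mat MV$ almost surely and
\[
\frac1{\bar T}\sum_{t\ge1}d_t\,\E|A_t-\mat MV|^2\le\frac C{\sqrt{\bar T}},
\]
where $C$ does not depend on the weights.
\item[(c)] If in addition $d_t=\delta^{t-1}$, the PBE in (b) satisfies $\E|A_t-\mat MV|^2=O(1/t)$, with a constant that may depend on $\delta$. No strategy profile achieves $o(1/t)$.
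\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that Assumption~\ref{as:2} fails. Take no rounds and $b_t=\bar d_t$. Let all players follow \eqref{eq:comply} and form beliefs from their own observations. Prescribed actions carry no information, so Bayes' rule holds. In \eqref{eq:identity}, $\mathcal W_\tau$ is integrable and does not depend on the continuation strategy. Also $\Delta_t\ge0$, with equality under compliance. This proves \eqref{eq:sr}, and hence (a) with $\mat L^i_t=\mat0$. From now on let Assumption~\ref{as:2} hold, and take $\epsilon$ from Theorem~\ref{th:sampled}.

\emph{Step 1: the schedule.} Put $t_0=0$. Let $t_1$ be the least multiple of $n+3$ that is at least $\max(1/\epsilon,\sqrt{\bar T})$. Let $t_{k+1}$ be the least multiple of $n+3$ with
\begin{equation}\label{eq:times}
t_{k+1}\ge t_k/\epsilon,\qquad 2t_k\,\bar d_{t_{k+1}}\le d_{t_k}.
\end{equation}
For numbers $\beta_k\in(0,d_{t_k}/2]$, set
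\begin{equation}\label{eq:b}
b_t=\beta_k+\sum_{l=t}^{t_k-1}d_l\quad(t_{k-1}<t\le t_k),\qquad \lambda_k=d_{t_k}+b_{t_k+1}-\beta_k .
\end{equation}
Then \eqref{eq:mass} holds and $0<b_t\le\bar d_t$. Whatever the $\beta_k$ are,
\[
d_{t_k}/2\le\lambda_k\le\bar d_{t_k},\qquad d_{t_k+1}\le b_{t_k+1}\le\bar d_{t_k}.
\]
By \eqref{eq:times}, $\theta_k\le\epsilon$ and $\eta_k\le1/t_k\le\epsilon$, so Theorem~\ref{th:sampled} applies. The same bounds show that $\alpha_k$ and $\rho_k$ tend to zero with $\beta_k=b_{t_k}$, uniformly in the other $\beta_l$. Fix $\beta_k$ so small that $|\alpha_k|\le1/t_k$ and $\rho_k\le1/t_k$.

\emph{Step 2: the assessment.} At passive times player $i$ follows \eqref{eq:comply}. At $t=t_k$ she plays
\begin{equation}\label{eq:play}
a^i_t=(1+\alpha_k)(\mat K^i_ky^i_k+\mat H^i_ks_k)-\alpha_kp^i_t ,
\end{equation}
with the gains of Theorem~\ref{th:sampled}. Everyone recovers $u_k$ from \eqref{eq:pround} and holds the beliefs $\mu$ of the sampled game. Actions at passive times leave beliefs unchanged. This agrees with Bayes' rule, because \eqref{eq:comply} depends only on public variables and \eqref{eq:play} is equivalent to \eqref{eq:u}.

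Solving \eqref{eq:vhat} for $y^i_k$ puts \eqref{eq:play} in the form \eqref{eq:lin}. The public summary at time $t\in(t_{k-1},t_k]$ is $(s_k,p_t,q_t)$. It has the stated dimension and is updated linearly.

\emph{Step 3: sequential rationality.} Fix $h^i_\tau$ and any continuation strategy of player $i$, and take expectations in \eqref{eq:identity}. The first term is finite and does not depend on her strategy. The second is nonnegative, and vanishes if she complies.

For the third term, note that the others' actions are determined by earlier actions and by the vectors $u^{-i}_k$. By induction, $u^i_k$ is a possibly randomized function of $h^i_\tau$, her later observations and $u^{-i}_{1:k-1}$. It is therefore a continuation strategy in the sampled game, played against \eqref{eq:u}. By Theorem~\ref{th:sampled}, the expected third term is minimized, and is finite, when she follows \eqref{eq:u}. The prescribed strategy thus minimizes all three terms at once. This proves (a).

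\emph{Step 4: convergence.} On the equilibrium path $q_t=0$, and $A_t=p_t=p_{t+1}$ at passive times. By \eqref{eq:err}, $\|U_k-\mat MV\|\le Ct_k^{-1/2}$. By \eqref{eq:pround}, $p_{t_k+1}$ is a convex combination of $U_k$ and $p_{t_k}$, so $\|p_t\|\le C$. For $t_k\le t<t_{k+1}$, the same equation gives $|A_t-U_k|\le|U_k-p_{t_k}|/t_k$. Hence
\begin{equation}\label{eq:block}
\E\max_{t_k\le t<t_{k+1}}|A_t-\mat MV|^2\le C/t_k .
\end{equation}
These bounds are summable, so $A_t\to\mat MV$ almost surely. Since $A_t=0$ before $t_1$,
\[
\sum_td_t\,\E|A_t-\mat MV|^2\le Ct_1+C\bar T/t_1\le C\sqrt{\bar T}.
\]
This proves (b).

If $d_t=\delta^{t-1}$, the second condition in \eqref{eq:times} reads $2t_k\delta^{t_{k+1}-t_k}\le1-\delta$. For large $k$ it follows from the first. So $t_{k+1}/t_k$ is bounded, and \eqref{eq:block} gives the rate $O(1/t)$. Under any profile, $A_t$ is independent of $V$ given $X_{1:t}$. Therefore
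\[
\E|A_t-\mat MV|^2\ge\operatorname{tr}\Big[\mat M\Big(\mat\Sigma^{-1}+t\sum_i(\mat Q^i)^{-1}\Big)^{-1}\mat M'\Big].
\]
The right side is of order $1/t$ because $\mat M\ne\mat0$. This proves (c).
\end{proof}

The condition that all $d_t$ be positive cannot be dropped. Take two periods of weight one, $N=2$, $N_v=N_a=1$ and unit variances. Let the losses of players $1$ and $2$ be
\[
(a^1-v)^2+2(a^2-\tfrac23v)^2\qquad\text{and}\qquad(a^1-v)^2+(a^2-v)^2 .
\]
Both assumptions hold. Suppose that strategies affine in the histories form an equilibrium, with $a^1_1=kx+c$, where $x=x^1_1$. In the last period each player plays her estimate, and player $1$'s estimate does not depend on her first action.

If $k\ne0$, then $a^2_2=\frac14(x^2_1+x^2_2+(a^1_1-c)/k)$, and on the path $\E[A^2_2-\frac23V|x]=x/6$. Player $1$'s first order condition gives $k-\frac12+\frac1{12k}=0$, which has no real root. If $k=0$, then $a^2_2=\frac13(x^2_1+x^2_2)+\kappa(a^1_1-c)$ for some $\kappa$, and the same conditional mean is zero. The condition becomes $c=x/2$ for almost every $x$, which is impossible.

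\section{Constructing Structured PBE}\label{sec:alg}

Under Assumptions~\ref{as:1} and~\ref{as:2}, the equilibrium of Theorem~\ref{th:main} is obtained in two stages. The first does not use the realized play.

\subsection{Backward Programming}
\begin{enumerate}
\item Choose $t_k$, $b_t$ and $\lambda_k$ as in \eqref{eq:times} and \eqref{eq:b}. Compute $\alpha_k$, $\rho_k$, $\phi_t$ and $\pi^i_t$.
\item Start from $\omega_k=\omega^0$ and $\mat\Pi_k=\mat0$.
\item For each $k$, solve \eqref{eq:foc} on the branch near $\mat K=\mat M$. Pass $\mat\Pi$ one round backward and $\omega$ one round forward by \eqref{eq:fb}.
\item Repeat step 3. After $l$ passes the gains are within $C2^{-l}$ of their limits, and those of round $k$ involve only rounds up to $k+l$.
\end{enumerate}

\subsection{Forward Programming}
\begin{enumerate}
\item Start from $s_1=0$, $p_1=0$ and $q_1=0$.
\item At a passive time, play \eqref{eq:comply}. Update $p$ and $q$ by \eqref{eq:ppass} and \eqref{eq:q}.
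\item At a round, play \eqref{eq:play}. Recover $u_k$ and update $p$ by \eqref{eq:pround}, halve $q$, and update $s$ by \eqref{eq:vec}.
\end{enumerate}

\section{Conclusion}\label{sec:end}

We showed that the LQG game with dependent types of~\cite{HA19} has a linear structured PBE when the horizon is unbounded and Assumption~\ref{as:1} holds. If the generic Assumption~\ref{as:2} also holds, the complete information Nash equilibrium is the steady state of such a PBE. The proof embeds a sampled game, in which signaling is weak, exactly into the original one. We also showed that private estimates summarize the hierarchy of beliefs under all strategies.

Some questions remain open. Our summary contains the status quo and the alarm, and we do not know when the original game has a linear PBE that depends on beliefs alone. When Assumption~\ref{as:2} fails, our equilibrium path is constant, and we have not shown that an informative one exists. Finally, the alarm relies on concavity in the joint action, so rewards that are concave only in the player's own action, as in Cournot competition, are not covered.

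\end{document}
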